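# Simultaneous System Identification and Model Predictive Control with Optimal Dynamic Regret for Every Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax dynamic regret of controlling a nonlinear system whose unknown dynamics lie in a reproducing kernel Hilbert space (RKHS) and are identified during operation. Zhou and Tzoumas proved an $O(T^{3/4})$ bound under two premises: finitely many random features represent the dynamics exactly, and every candidate model is cost controllable. We show that the exponent $3/4$ is tight for their algorithm, and that a different estimator has regret $O(1)$ under their hypotheses. We then remove both premises. Without the first, the minimax regret over an RKHS ball of radius $B$ is $\Theta\big(B(\sum_{n<T}\omega_n^2)^{1/2}+\sqrt{TW}\big)$ for every bounded continuous kernel. Here $\omega_n$ are the Kolmogorov widths of the kernel and $W$ is the noise energy. If only the true system is cost controllable and there is no noise, an optimistic controller has regret $O(1+B\sum_{n<T}\omega_n)$, which is optimal within a factor $O(\log T)$. For the Gaussian kernel, both noise-free bounds are independent of $T$.

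## I. Introduction

A robot that flies through wind or carries an unfamiliar payload must correct its model while it operates. Model predictive control (MPC) can use each correction immediately. The price of learning in this way is measured by *dynamic regret*: the excess cost, over $T$ steps, relative to a controller that knows the dynamics from the start.

Zhou and Tzoumas [1] combine MPC with online gradient descent over random Fourier features. They prove regret $O(T^{3/4})$ for locally Lipschitz costs and leave its tightness open. Least-mean-square adaptation, as analyzed by Degner et al. [2] and Köhler [3], makes the *squared* prediction errors summable. This gives bounded cost in quadratic tracking [3], but only $O(\sqrt T)$ for Lipschitz costs [2]. To our knowledge, $O(\sqrt T)$ is the best rate that existing adaptive MPC analyses yield for the costs allowed in [1] without an excitation condition.

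All three works assume an exact finite parameterization. If the error of $M$ random features is treated as noise, the bound in [1] gains a term of order $T/\sqrt M$. Section V discusses further literature.

In this paper, we obtain bounded regret in the setting of [1], and we find the optimal regret when no finite parameterization is exact.

**Contributions.** We give two algorithms, each with an upper bound and a lower bound that apply to every kernel.

*Description of the algorithms.* Algorithm 1 runs MPC on a constrained kernel regression estimate that is refreshed at a fixed period. Algorithm 2 optimizes jointly over the inputs and the models that fit the data.

*Performance guarantees.*

- Under the hypotheses of [1, Theorem 1], Algorithm 1 has regret $O(1)$ (Corollary 1). The algorithm of [1] can incur $\Omega(T^{3/4})$ (Proposition 1).
- For an arbitrary kernel, and with adversarial noise, Algorithm 1 is minimax optimal up to a constant factor (Theorems 1 and 2). Its noise-free regret is always $o(\sqrt T)$.
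- Algorithm 2 needs cost controllability of the true system only. It is optimal in that setting up to a logarithmic factor (Theorems 3 and 4).

For the Gaussian kernel, both algorithms have bounded noise-free regret. For a Matérn kernel of smoothness $s<d/2$ on $\mathbb R^d$, the two minimax rates are $\Theta(T^{1/2-s/d})$ and $\Theta(T^{1-s/d})$.

*Technical assumptions.* We require neither excitation nor continuity of the value function in the model. The remaining conditions are compared with those of [1] in Remark 1.

## II. Simultaneous System Identification and Model Predictive Control

**Control-Affine Dynamics.** The system is
$$x_{t+1}=F_h(x_t,u_t)+w_t,\qquad F_h(x,u)\triangleq f(x)+g(x)u+h(z).\tag{1}$$
The state $x_t\in\mathbb R^{d_x}$ is measured, and the input lies in a compact set $\mathcal U$. The feature $z\in\mathbb R^d$ is a fixed subvector of $(x,u)$. The maps $f,g$ are known and continuous, and $h$ is unknown. The noise is arbitrary subject to $\|w_t\|\le\bar w$, and $W\triangleq\sum_{t\le T}\|w_t\|^2$. The main theorem of [1] concerns $\bar w=0$. After step $t$, the controller knows
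$$y_t\triangleq x_{t+1}-f(x_t)-g(x_t)u_t=h(z_t)+w_t.$$

**Assumption 1 (Model Class).** $\mathcal H$ is an RKHS of maps $\mathbb R^d\to\mathbb R^{d_x}$ with a known continuous kernel $K$, and $\|\hat h(z)\|\le\kappa\|\hat h\|_{\mathcal H}$ for all $\hat h\in\mathcal H$ and all $z$. The function $h$ belongs to a known closed convex set $\mathcal D\subseteq\{\hat h:\|\hat h\|_{\mathcal H}\le B\}$.

Every one-step prediction error of a model in $\mathcal D$ is at most
$$R\triangleq\bar w+2\sup_{\hat h\in\mathcal D,\,z}\|\hat h(z)\|\le\bar w+2\kappa B.$$

**Model Predictive Control.** Fix continuous stage costs $c_t$ and a horizon $N\ge2$. The value function of a model $\hat h$ is
$$V_t(x;\hat h)\triangleq\min_{\hat u_0,\dots,\hat u_{N-1}\in\mathcal U}\ \sum_{i=0}^{N-1}c_{t+i}(\hat x_i,\hat u_i),\qquad \hat x_0=x,\quad\hat x_{i+1}=F_{\hat h}(\hat x_i,\hat u_i).\tag{2}$$
MPC applies the first input of a minimizer.

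**Assumption 2 (Cost Controllability [1], [4]).** There are constants $0<\underline\lambda\le\overline\lambda$ and a continuous function $\sigma\ge0$, with $\sigma(x)\to\infty$ as $\|x\|\to\infty$, such that for all $t,x,u$:

(i) $c_t(x,u)\ge\underline\lambda\sigma(x)$;

(ii) $V_t(x;\hat h)\le\overline\lambda\sigma(x)$ for every $\hat h\in\mathcal D$.

We write $\gamma\triangleq\overline\lambda/\underline\lambda$ and $\epsilon\triangleq1-1/\gamma+\gamma/(N-1)$. Thus $\epsilon<1$ exactly when $N>\gamma^2+1$, which is the horizon condition of [1, Lemma 1].

**Assumption 3 (Sensitivity of the Value Function).** There are $L,\delta\ge0$ with $\rho\triangleq(1+\delta)\epsilon<1$ such that
$$V_t(x';\hat h)\le(1+\delta)V_t(x;\hat h)+L\|x'-x\|$$
for all $t$, all $\hat h\in\mathcal D$, and all $\|x'-x\|\le R$.

**Remark 1 (Comparison with [1]).** The models in [1] are $\frac1M\sum_{i\le M}\Phi(\cdot,\theta_i)\alpha_i$ with $\|\alpha_i\|\le B$, where the features $\Phi(\cdot,\theta_i)$ are bounded and continuous. They satisfy Assumption 1 with the finite-rank kernel $\frac1M\sum_i\Phi(z,\theta_i)\Phi(z',\theta_i)^\top$. Assumption 2 is [1, Assumption 1].

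Assumption 3 with $\delta=0$ is the part of [1, Lemma 3] that concerns the state. We list it as an assumption because local Lipschitz continuity alone need not give a uniform constant on an unbounded state space. Corollary 1 does not use it. Allowing $\delta>0$ covers fixed quadratic costs with uniformly Lipschitz dynamics, for which $\sqrt{V_t}$ is Lipschitz.

**Control Performance Metric.**

**Definition 1 (Dynamic Regret).** Let $(x_t^\star,u_t^\star)$ be the cheapest trajectory of (1) from $x_1$, chosen with knowledge of $h$ and the noise. Then
$$\operatorname{Regret}_T\triangleq\sum_{t=1}^Tc_t(x_t,u_t)-\sum_{t=1}^Tc_t(x_t^\star,u_t^\star).$$

As in [1], the comparator experiences $h$ along its own trajectory, and the upper bounds are proved for the first sum alone.

**Problem 1.** Find a causal controller whose worst-case dynamic regret has the smallest possible order, for each kernel $K$.

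## III. Algorithms

We first introduce the measure of complexity that appears in the bounds, and then the two controllers.

### A. Kernel Widths

Let $K_{z,i}\in\mathcal H$ be the $i$-th column of $K(\cdot,z)$, so that $\langle\hat h,K_{z,i}\rangle=\hat h(z)_i$.

**Definition 2 (Kolmogorov Widths).** For a bounded subset $\mathcal A$ of a Hilbert space, let
$$\omega_n(\mathcal A)\triangleq\inf_{\dim E\le n}\ \sup_{\psi\in\mathcal A}\operatorname{dist}(\psi,E),$$
where $E$ ranges over linear subspaces. For a compact set $\mathcal Z\subset\mathbb R^d$, write
$$\omega_n\triangleq\omega_n(\{K_{z,i}:z\in\mathcal Z,\ i\le d_x\}),\qquad S_q(T)\triangleq\Big(\sum_{n=0}^{T-1}\omega_n^q\Big)^{1/q}.$$

Our examples apply a scalar kernel
$$k_\nu(z,z')=\int\cos(\xi^\top z+b)\cos(\xi^\top z'+b)\,d\nu(\xi,b)\tag{3}$$
to each coordinate on which $h$ acts. Let $b$ be uniform on $[0,2\pi]$ and independent of $\xi$.

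- A centered isotropic Gaussian $\xi$ gives the Gaussian kernel.
- The density $\varphi_s(\xi)\propto(1+\|\xi\|^2)^{-s-d/2}$ gives the Matérn kernel of smoothness $s>0$. Its RKHS is the Sobolev space $H^{s+d/2}(\mathbb R^d)$, with an equivalent norm. The case $s=1/2$ is the Laplace kernel.

Replacing $\nu$ by the empirical measure of $M$ samples gives random Fourier features.

A function $\int\cos(\xi^\top z+b)\alpha(\xi,b)\,d\nu$ has RKHS norm at most $\|\alpha\|_{L^2(\nu)}$. Following [1], we denote by $\mathcal F_2(B)$ the set of such functions with $|\alpha|\le B$.

### B. Kernel Regression with a Dwell Time

**Algorithm 1.** The parameters are an integer $\tau\ge1$ and a weight $\mu\ge0$. For $j=1,2,\dots$, set $t_j=(j-1)\tau+1$ and do the following.

1. Compute
$$\hat h_j=\arg\min_{\hat h\in\mathcal D}\ \mu\|\hat h\|_{\mathcal H}^2+\sum_{t<t_j}\|y_t-\hat h(z_t)\|^2.$$
The value $\mu=0$ is used only without noise. In that case, $\hat h_j$ is the element of $\mathcal D$ of least norm that fits the data exactly.
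2. For $t_j\le t<t_{j+1}$, apply MPC with the model $\hat h_j$ and record $(z_t,y_t)$.

Holding the model fixed for $\tau$ steps is the dwell-time device of switching control [5]. Here it removes the term that [1] pays for changes of the estimate.

### C. Optimistic Predictive Control

When some models in $\mathcal D$ are not cost controllable, the regression estimate may be unsuitable for planning. We then select the model optimistically, as [6] does for linear systems.

**Algorithm 2 (no noise).** Set $t_1=1$. For $j=1,2,\dots$, do the following.

1. Choose $\hat h_j$ to minimize $V_{t_j}(x_{t_j};\hat h)$ among the $\hat h\in\mathcal D$ that fit all past data. Let $(\hat x_i,\hat u_i)_{i<N}$ be its optimal plan.
2. Choose $\ell\in\{1,\dots,N-1\}$ to minimize the predicted stage cost $c_{t_j+\ell}(\hat x_\ell,\hat u_\ell)$.
3. Apply $\hat u_0,\dots,\hat u_{\ell-1}$, record the data, and set $t_{j+1}=t_j+\ell$.

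The minimum in step 1 exists because $\mathcal D$ is weakly compact, $\mathcal U$ is compact, and $K$ is continuous. If $\mathcal D$ is a ball, the representer theorem reduces the optimization in both algorithms to finite dimension.

## IV. Regret Guarantees

All proofs are in the Appendix.

### A. Upper Bound

**Theorem 1 (Regret for Every Kernel).** Let Assumptions 1–3 hold, and choose $\tau$ with $\gamma\rho^\tau\le1/2$. Under Algorithm 1, the state remains in the compact set
$$\mathcal X=\Big\{x:\ \sigma(x)\le\gamma\sigma(x_1)+\frac{3\gamma LR}{\underline\lambda(1-\rho)}\Big\}.$$
Let $\mathcal Z$ be a compact set containing the visited features, for example the projection of $\mathcal X\times\mathcal U$. If $\mu=S^2/T$ for some positive $S\ge S_2(T)$, then
$$\operatorname{Regret}_T\le\frac{2\overline\lambda\sigma(x_1)}{1-\rho}+\frac{7L\sqrt{d_x}}{1-\rho}\Big(\tau+\frac{2\gamma}{1-\rho}\Big)\Big(BS+\sqrt{TW}\Big).\tag{4}$$
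Without noise, the choice $\mu=0$ gives (4) with $S=S_2(T)$ and $W=0$, simultaneously for all $T$.

The tuning does not use $W$. If the models and the noise act on only one coordinate, the factor $\sqrt{d_x}$ can be dropped.

**Corollary 1 (Bounded Regret under the Hypotheses of [1]).** Let Assumptions 1 and 2 hold with $\dim\mathcal H<\infty$, $N>\gamma^2+1$, and no noise. Then Algorithm 1 with $\mu=0$ and $\tau=1$ satisfies $\sup_T\operatorname{Regret}_T<\infty$.

If Assumption 3 also holds, Theorem 1 gives an explicit bound, since $S_2(T)\le\kappa\sqrt{\dim\mathcal H}$.

### B. Tightness

In the lower bounds, the unknown function is scalar and acts on one coordinate. Controllers may be randomized and may know $T$.

**Theorem 2 (Matching Lower Bound).** Fix a bounded continuous scalar kernel, a compact set $\mathcal Z\ne\emptyset$, and numbers $B>0$, $W\ge0$, $T\ge2$. Let $\mathcal D$ be the RKHS ball of radius $B$. There is a system whose features stay in $\mathcal Z$ and which satisfies Assumptions 1–3 with
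$$\underline\lambda=\overline\lambda=1,\quad N=3,\quad\delta=0,\quad L=\sqrt2,\quad\sigma(x_1)=0,$$
such that the following holds. For every causal controller, some $h\in\mathcal D$ and some noise sequence of energy $W$ give
$$\mathbb E\operatorname{Regret}_T\ge BS_2(T-1)+\sqrt{(T-1)W}.$$

Since $S_2(T)\le\sqrt2S_2(T-1)$, Theorems 1 and 2 differ on these systems by an absolute constant. In particular, the ratio does not depend on the kernel or the dimension.

The next result answers the tightness question of [1].

**Proposition 1 (Tightness for Gradient Descent).** There is a fixed system with one feature that satisfies all the assumptions of [1] and has the following property. For every $c>0$, [1, Algorithm 1], started from $\hat\alpha_1=0$ with step size $0<\eta\le c/\sqrt T$, has regret $\Omega(T^{3/4})$.

### C. Cost Controllability of the True System Only

We now require Assumption 2(ii) only for $\hat h=h$. We also replace Assumption 3 by a condition on the dynamics and the stage costs.

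**Assumption 4 (Lipschitzness).** The map $F_{\hat h}(\cdot,u)$ is $\Lambda$-Lipschitz for all $\hat h\in\mathcal D$ and $u\in\mathcal U$. With $A\triangleq\sum_{i=0}^{N-2}\Lambda^i$, there are $L_c,\delta\ge0$ such that $\rho'\triangleq(1+\delta)\gamma/(N-1)<1$ and, for all $t$ and $u$,
$$c_t(x',u)\le(1+\delta)c_t(x,u)+L_c\|x'-x\|\quad\text{whenever }\|x'-x\|\le AR.$$

If $N>\gamma+1$, the cost condition holds for uniformly Lipschitz costs and for fixed quadratic costs.

**Theorem 3 (Regret of Optimistic MPC).** Suppose there is no noise, Assumptions 1, 2(i) and 4 hold, and Assumption 2(ii) holds for $h$. Under Algorithm 2, the state remains in a compact set independent of $T$. For any compact $\mathcal Z$ containing the visited features, and all $T$,
$$\operatorname{Regret}_T\le\frac{N}{1-\rho'}\Big(\underline\lambda\sigma(x_1)+44L_cA\sqrt{d_x}\,BS_1(T)\Big).$$

**Theorem 4 (Lower Bound).** Fix a kernel, $\mathcal Z$, $B$, $\mathcal D$ and $T$ as in Theorem 2. There is a system with features in $\mathcal Z$ such that every causal controller has
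$$\mathbb E\operatorname{Regret}_T\ge\frac{BS_1(T-1)}{2\mathrm e(1+\ln T)}$$
for some $h\in\mathcal D$ that satisfies the hypotheses of Theorem 3 with $\underline\lambda=\overline\lambda=L_c=1$, $N=3$ and $\Lambda=\delta=\sigma(x_1)=0$. If $\omega_n=\Theta(n^{-\theta})$ for some $0<\theta<1$, the lower bound improves to $\Omega(BT^{1-\theta})$.

### D. Rates for Common Kernels

**Corollary 2 (Noise-Free Rates).** With all other constants fixed, the following bounds hold. An entry $\Theta(\cdot)$ is the minimax rate over the RKHS ball for $\mathcal Z=[0,1]^d$.

| Kernel | Setting of Theorem 1 | Setting of Theorem 3 |
|---|---|---|
| Finite rank, or Gaussian | $O(1)$ | $O(1)$ |
| Matérn, $s>d$ | $O(1)$ | $O(1)$ |
| Matérn, $s=d$ | $O(1)$ | $O(\log T)$ |
| Matérn, $d/2<s<d$ | $O(1)$ | $\Theta(T^{1-s/d})$ |
| Matérn, $s=d/2$ | $\Theta(\sqrt{\log T})$ | $\Theta(\sqrt T)$ |
| Matérn, $s<d/2$ | $\Theta(T^{1/2-s/d})$ | $\Theta(T^{1-s/d})$ |
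| Any bounded continuous kernel | $o(\sqrt T)$ | $o(T)$ |

For $M$ Gaussian random Fourier features and fixed $\mathcal Z$, the expectations of $S_1(T)$ and $S_2(T)$ are bounded uniformly in both $T$ and $M$.

The class $\mathcal F_2(B)$, which [1] sets out to approximate, is smaller than the RKHS ball. Its optimal exponent can also be identified.

**Corollary 3 (The Class $\mathcal F_2$).** Consider the noise-free setting of Theorem 1 with the Matérn measure of smoothness $s$. Let $\mathcal D$ be $\mathcal F_2(B)$ in each coordinate on which $h$ acts. If $s>d/4$, the minimax regret is bounded. If $s<d/4$, it is
$$\Omega\big(T^{1/2-2s/d}/\sqrt{\log T}\big)\quad\text{and}\quad O\big(T^{1/2-2s/d}\sqrt{\log T}\big).$$
Algorithm 1, run with a smoother Matérn kernel, attains the upper bounds.

For the Laplace kernel and $d\ge3$, the exponent is therefore $1/2-1/d$.

## V. Related Work

We review adaptive control, online learning for control, kernel approximation, and noise-free bandits.

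*Adaptive control.* Degner et al. [2] obtain an $O(\sqrt T+\sqrt{TW})$ bound relative to optimized steady states. Köhler [3] bounds the cumulative squared tracking error by a constant plus a multiple of the disturbance energy. Both works treat state constraints and parameter drift, which we do not, and both use finitely many parameters. For matched uncertainty, Boffi, Tu and Slotine [7] prove $\widetilde O(\sqrt T)$ regret under stochastic noise, and Karapetyan et al. [8] obtain finite regret under an excitation condition.

*Online learning for control.* Muthirayan et al. [6] distinguish stability of the estimated model from stability of the true one, and use optimism in the second case. Kakade et al. [9] analyze optimism for episodic control with kernelized dynamics and Gaussian noise. Ho et al. [10] select models consistent with the data to bound the number of control mistakes. Theorems 1–4 quantify, for each kernel, how much regret the weaker stability hypothesis costs along a single trajectory.

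*Kernel approximation.* The comparison of Gram–Schmidt residuals with Kolmogorov widths comes from greedy approximation [11], [12]. Wenzel, Santin and Haasdonk [13] extend it to arbitrary point sequences. They also use the orthogonality of successive interpolation updates to gain a factor $n^{-1/2}$. Lemma 2 below is a summed form of these comparisons, and the estimation step of Theorem 1 adapts their orthogonality argument to constraints, delay and noise. Our treatment of noise is related to the ridge regression identity of [14]. The rate $\sqrt{\log T}$ for online prediction of univariate functions with square-integrable derivative is due to Long [15].

*Noise-free bandits.* Iwazaki [16] proves bounded bandit regret for the Gaussian kernel and $\widetilde O(T^{1-s/d})$ for Matérn kernels with $1/2<s<d$. The estimation step of Theorem 3 follows the same principle of summing interpolation errors. Theorem 4 uses a hidden-peak construction in the manner of [17], [18], here for an arbitrary kernel. For $s<d/2$, Theorem 1 is smaller than the bandit rate by a factor $\sqrt T$.

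## VI. Conclusion

The $O(T^{3/4})$ guarantee of [1] improves to $O(1)$ under the same hypotheses. Without an exact finite parameterization, the optimal regret is governed by the $\ell_2$ norm of the first $T$ kernel widths. When only the true system is cost controllable, it is governed by their $\ell_1$ norm, up to a logarithmic factor that we have not closed for general kernels.

The guarantees assume exact solution of the optimization problems. For infinite-rank kernels, the size of these problems grows with the data, and we make no claim of real-time performance.

## Appendix

### A. Proof of Theorem 1

We use two lemmas, proved in Appendices I and J. The first is [1, Lemma 1], which follows [4].

**Lemma 1 (Nominal Decrease).** Under Assumption 2, if $u$ is the MPC input at time $t$ and state $x$ for $\hat h\in\mathcal D$, then $V_{t+1}(F_{\hat h}(x,u);\hat h)\le\epsilon V_t(x;\hat h)$.

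**Lemma 2 (Residuals and Widths).** For a bounded subset $\mathcal A$ of a Hilbert space, define
$$r_m\triangleq\sup_{\psi_1,\dots,\psi_m\in\mathcal A}\ \min_i\operatorname{dist}\big(\psi_i,\operatorname{span}\{\psi_l:l\ne i\}\big).$$
Then $r_m\le2\omega_{\lfloor m/2\rfloor}(\mathcal A)$. Moreover, let $\psi_1,\dots,\psi_J\in\mathcal A$ have residuals $p_j\triangleq\operatorname{dist}(\psi_j,\operatorname{span}\{\psi_l:l<j\})$. For every $q>0$,
$$\sum_{j=1}^Jp_j^q\le\mathrm e\sum_{m=1}^Jr_m^q\le2^{q+1}\mathrm e\sum_{n=0}^{J-1}\omega_n(\mathcal A)^q.$$

Let $I_1,\dots,I_J$ be the blocks of $\{1,\dots,T\}$ on which $\hat h_1,\dots,\hat h_J$ are used, and put $t_{J+1}=T+1$. Define
$$e_t=y_t-\hat h_j(z_t)\ \ (t\in I_j),\qquad E_j=\max_{t\in I_j}\|e_t\|\le R,\qquad a_j=V_{t_j}(x_{t_j};\hat h_j).$$

*Step 1: From prediction errors to cost.* For $t\in I_j$ we have $x_{t+1}=F_{\hat h_j}(x_t,u_t)+e_t$. Lemma 1 and Assumption 3 give
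$$V_{t+1}(x_{t+1};\hat h_j)\le\rho V_t(x_t;\hat h_j)+LE_j.$$
Hence, for $0\le i\le|I_j|$,
$$V_{t_j+i}(x_{t_j+i};\hat h_j)\le\rho^ia_j+\frac{LE_j}{1-\rho}.\tag{5}$$
Every value function lies between $\underline\lambda\sigma$ and $\overline\lambda\sigma$. Changing the model therefore multiplies the value by at most $\gamma$. Since $\gamma\rho^\tau\le1/2$,
$$a_{j+1}\le\frac{a_j}2+\frac{\gamma LE_j}{1-\rho}\qquad(j<J).\tag{6}$$
It follows that $a_j\le\overline\lambda\sigma(x_1)+2\gamma LR/(1-\rho)$. Together with (5), this proves $x_t\in\mathcal X$.

Summing (6) gives $\sum_ja_j\le2a_1+\frac{2\gamma L}{1-\rho}\sum_jE_j$. Also $c_t(x_t,u_t)\le V_t(x_t;\hat h_j)$, so by (5) block $j$ costs at most $(a_j+\tau LE_j)/(1-\rho)$. Thus
$$\operatorname{Regret}_T\le\sum_{t=1}^Tc_t(x_t,u_t)\le\frac{2\overline\lambda\sigma(x_1)}{1-\rho}+\frac L{1-\rho}\Big(\tau+\frac{2\gamma}{1-\rho}\Big)\sum_jE_j.\tag{7}$$

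*Step 2: Regression as interpolation.* Work in $\mathcal H\oplus\mathbb R^{T\times d_x}$. Let $\mathbf 1_{t,i}$ be the standard basis of the second summand, and put $\widetilde K_{t,i}=(K_{z_t,i},\sqrt\mu\,\mathbf 1_{t,i})$. For $1\le j\le J+1$, define
$$\mathcal C_j=\big\{v\in\mathcal D\times\mathbb R^{T\times d_x}:\ \langle v,\widetilde K_{t,i}\rangle=y_{t,i}\ \text{ for all }t<t_j\text{ and all }i\big\}.$$
These sets are closed, convex and decreasing in $j$. They all contain $v^\star=(h,w/\sqrt\mu)$, where the second component is taken to be zero if $\mu=0$.

Let $v_j$ be the point of least norm in $\mathcal C_j$. Eliminating the second component shows that the first component of $v_j$ is $\hat h_j$ for $j\le J$. The second component vanishes at times $t\ge t_j$. Consequently,
$$\langle v_{j+1}-v_j,\widetilde K_{t,i}\rangle=\begin{cases}0,&t<t_j,\\ e_{t,i},&t\in I_j.\end{cases}\tag{8}$$
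Since $v_{j+1}\in\mathcal C_j$, optimality of $v_j$ gives $\langle v_j,v_{j+1}-v_j\rangle\ge0$. Hence $\|v_{j+1}-v_j\|^2\le\|v_{j+1}\|^2-\|v_j\|^2$, and
$$\sum_{j=1}^J\|v_{j+1}-v_j\|^2\le\|v^\star\|^2.\tag{9}$$

*Step 3: Summing the errors.* In block $j$, choose $(t,i)$ maximizing $|e_{t,i}|$, and set $\psi_j=\widetilde K_{t,i}$. Let $p_j$ be the residuals of this sequence. By (8), $v_{j+1}-v_j$ is orthogonal to $\psi_1,\dots,\psi_{j-1}$. Therefore
$$E_j\le\sqrt{d_x}\,|\langle v_{j+1}-v_j,\psi_j\rangle|\le\sqrt{d_x}\,p_j\|v_{j+1}-v_j\|.$$
Using subspaces of $\mathcal H\oplus\{0\}$, the $n$-th width of $\{\widetilde K_{t,i}\}$ is at most $(\omega_n^2+\mu)^{1/2}$. Lemma 2 with $q=2$ gives
$$\sum_jp_j^2\le8\mathrm e\,\big(S_2(T)^2+\mu T\big)\le16\mathrm e\,S^2.$$
For either choice of $\mu$ in the theorem, $S^2\|v^\star\|^2\le B^2S^2+TW$. By Cauchy–Schwarz and (9),
$$\sum_jE_j\le\sqrt{16\mathrm e\,d_x}\,\sqrt{B^2S^2+TW}\le7\sqrt{d_x}\,\big(BS+\sqrt{TW}\big).$$
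Substituting into (7) proves (4). ∎

### B. Proof of Corollary 1

Let $P=\dim\mathcal H$, $a_t=V_t(x_t;\hat h_t)$ and $e_t=h(z_t)-\hat h_t(z_t)$.

If $e_t=0$, then $\hat h_t$ remains the interpolant of least norm, so $\hat h_{t+1}=\hat h_t$. Lemma 1 gives $a_{t+1}\le\epsilon a_t$.

If $e_t\ne0$, then $h-\hat h_t$ is orthogonal to every $K_{z_l,i}$ with $l<t$, but not to every $K_{z_t,i}$. The span of the observed kernel columns thus grows, which can happen at most $P$ times. At such a time, Lemma 1 shows that the predicted state $\hat x$ satisfies $\underline\lambda\sigma(\hat x)\le a_t$. Also $\|x_{t+1}-\hat x\|\le R$. Hence $a_{t+1}\le\Psi(a_t)$, where
$$\Psi(a)=a+\overline\lambda\sup\{\sigma(x'):\ \|x'-x\|\le R,\ \underline\lambda\sigma(x)\le a\}$$
and $\sup\emptyset=0$. This function is nondecreasing. It is finite because $\sigma$ is continuous with compact sublevel sets.

Every $a_t$ is therefore at most the $P$-fold iterate $\Psi^{(P)}(a_1)$. The sequence splits into at most $P+1$ geometrically decreasing stretches, so
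$$\sum_{t\ge1}c_t(x_t,u_t)\le\sum_{t\ge1}a_t\le\frac{(P+1)\Psi^{(P)}(a_1)}{1-\epsilon}.\qquad∎$$

### C. Proof of Theorem 2

*A test system.* Take a closed ball $\mathcal B\subset\mathbb R^d$, a Lipschitz map $\Gamma:\mathbb R^d\to\mathcal B$, and $z_1\in\mathcal B$. The state is $x=(x^0,z)\in\mathbb R\times\mathbb R^d$, with $x^0_1=0$. Let $\mathcal U=[-R,R]$ and
$$x^0_{t+1}=u_t+h(z_t)+w_t,\qquad z_{t+1}=\Gamma(z_t),\qquad c_t(x,u)=\sigma(x)=|x^0|+\operatorname{dist}(z,\mathcal B).\tag{10}$$
For any model $\hat h\in\mathcal D$, the input $-\hat h(z)$ makes the next predicted cost zero. Thus $V_t(\cdot\,;\hat h)=\sigma$, and Assumptions 2 and 3 hold with the stated constants. The comparator pays zero, so
$$\operatorname{Regret}_T=\sum_{t<T}|u_t+h(z_t)+w_t|.$$

Any finite sequence in $\mathcal B$ whose points are distinct until it becomes constant is an orbit of some such $\Gamma$. To see this, map each point to its successor and fix the last point. Extend each coordinate to a Lipschitz function on $\mathbb R^d$, and project onto $\mathcal B$. The map may depend on $T$, but none of the constants in Assumptions 2 and 3 depends on it.

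*The hard instance.* Let $k$ be the scalar kernel and take $\mathcal B\supseteq\mathcal Z$. For $t<T$, choose $z_t\in\mathcal Z$ to maximize the distance from $k(\cdot,z_t)$ to $\operatorname{span}\{k(\cdot,z_l):l<t\}$. Call the maximum $p_t$. By Definition 2,
$$p_t\ge\omega_{t-1}.\tag{11}$$
If $p_t=0$ and $t\ge2$, choose $z_t=z_{t-1}$. The sequence is then an orbit of some $\Gamma$.

Let $\psi_t^\perp$ be the normalized Gram–Schmidt vectors of the $k(\cdot,z_t)$, with $\psi_t^\perp=0$ when $p_t=0$. The reproducing property gives $\psi_t^\perp(z_l)=0$ for $l<t$, and $\psi_t^\perp(z_t)=p_t$.

Draw independent uniform signs $\beta_t$. Set $w_T=0$ and
$$h=\frac B{\|p\|}\sum_{t<T}\beta_tp_t\psi_t^\perp,\qquad w_t=\beta_t\sqrt{\frac W{T-1}}\quad(t<T),$$
where $\|p\|^2=\sum_{t<T}p_t^2$. If $p=0$, quotients by $\|p\|$ are read as zero. Then $\|h\|_{\mathcal H}\le B$.

The input $u_t$ depends only on $\beta_1,\dots,\beta_{t-1}$ and the controller's randomness. Hence $x^0_{t+1}$ equals a term independent of $\beta_t$ plus
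$$\beta_t\Big(\frac{Bp_t^2}{\|p\|}+\sqrt{\frac W{T-1}}\Big).$$
Its expected absolute value is at least the quantity in parentheses. Summing over $t<T$ and using (11) proves the bound on average over the signs, and therefore for some choice of them. ∎

### D. Proof of Proposition 1

Use (10) without noise, with $d=1$, $\mathcal B=[-1,1]$, $\Gamma(z)=z(1+z^4)^{-1/4}$ and $z_1=1$. Then $z_t=t^{-1/4}$.

Let the base measure be a point mass that yields the feature $\sin z$. The models are $\alpha\sin z$ with $|\alpha|\le1$, and the true parameter is $\alpha=1$. The dynamics and the cost are Lipschitz, and the representation is exact, so the assumptions of [1] hold.

MPC applies $u_t=-\hat\alpha_t\sin z_t$. For large $T$ we have $\eta\le1/4$. The projection is then inactive, and
$$1-\hat\alpha_{t+1}=(1-2\eta\sin^2z_t)(1-\hat\alpha_t).$$
Using $1-a\ge\mathrm e^{-2a}$ on $[0,1/2]$, we obtain, for $t\le T$,
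$$1-\hat\alpha_t\ge\exp\Big(-4\eta\sum_{l\le T}l^{-1/2}\Big)\ge\mathrm e^{-8c}.$$
The regret is at least $\mathrm e^{-8c}\sum_{t<T}\sin(t^{-1/4})=\Omega(T^{3/4})$. ∎

### E. Proof of Theorem 3

Consider the $J\le T$ blocks that start by time $T$, with the last one truncated at $T$. Define $e_t$ and $E_j\le R$ as in Appendix A, and put $\sigma_j=\sigma(x_{t_j})$.

The true model fits the data. By optimism, the plan in block $j$ has predicted cost at most $V_{t_j}(x_{t_j};h)\le\overline\lambda\sigma_j$. Its selected stage $\ell$ thus has predicted cost at most $\overline\lambda\sigma_j/(N-1)$.

While the plan is executed,
$$\|x_{t_j+i+1}-\hat x_{i+1}\|\le\Lambda\|x_{t_j+i}-\hat x_i\|+E_j.$$
The deviation is therefore at most $AE_j\le AR$ throughout the block and at its endpoint. By Assumption 4 and $(1+\delta)\overline\lambda\le N\underline\lambda$, the actual cost of the block is at most
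$$N\big(\underline\lambda\sigma_j+L_cAE_j\big).\tag{12}$$
For $j<J$, Assumptions 2(i) and 4 at the endpoint give
$$\underline\lambda\sigma_{j+1}\le c_{t_{j+1}}(x_{t_{j+1}},\hat u_\ell)\le\rho'\underline\lambda\sigma_j+L_cAE_j.\tag{13}$$
Since $E_j\le R$, (13) bounds all $\sigma_j$ independently of $T$. Then (12) bounds every stage cost, and Assumption 2(i) confines the state to a fixed compact set.

Summing (13) and substituting into (12) yields
$$\operatorname{Regret}_T\le\frac N{1-\rho'}\Big(\underline\lambda\sigma(x_1)+2L_cA\sum_jE_j\Big).$$
In each block, choose $(t,i)$ maximizing $|e_{t,i}|$, and put $\psi_j=K_{z_t,i}$. Let $p_j$ be the residuals of this sequence. The function $h-\hat h_j$ has norm at most $2B$ and is orthogonal to $\psi_1,\dots,\psi_{j-1}$. Hence $E_j\le2B\sqrt{d_x}\,p_j$. Lemma 2 with $q=1$ gives $\sum_jE_j\le8\mathrm e\sqrt{d_x}\,BS_1(T)$. The claim follows from $16\mathrm e<44$. ∎

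### F. Proof of Theorem 4

Apply Lemma 2 to $\mathcal A=\{k(\cdot,z):z\in\mathcal Z\}$ and the sequence in (11). This gives
$$S_1(T-1)\le\mathrm e\sum_{m<T}r_m\le\mathrm e(1+\ln T)\max_{m<T}mr_m.\tag{14}$$
Fix a maximizing $m$. We may assume $r_m>0$, since otherwise the claimed bound is zero. It suffices to force expected regret $Bmr_m/2$.

Put $r=mr_m/(m+1)$ and $a=Br$. Since $r<r_m$, there are $\zeta_1,\dots,\zeta_m\in\mathcal Z$ such that each $k(\cdot,\zeta_i)$ is at distance at least $r$ from the span of the others. Rescaling its component orthogonal to that span gives a function $h_i$ with
$$\|h_i\|_{\mathcal H}\le B,\qquad h_i(\zeta_i)=a,\qquad h_i(\zeta_l)=0\quad(l\ne i).$$

Take a scalar state with $x_1=0$, inputs $(u^0,z)\in\{-a,a\}\times\{\zeta_1,\dots,\zeta_m\}$, and
$$x_{t+1}=u^0_t+h(z_t),\qquad c_t(x,u)=\sigma(x)=|x|.$$
Let $h=\beta h_i$, where the index $i$ and the sign $\beta$ are independent and uniform. The input $(-\beta a,\zeta_i)$ sends every state to zero. Hence the hypotheses hold with the stated constants, and the comparator pays zero.

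Fix the controller's randomness. Until it selects $\zeta_i$, it sees the same observations as under $h=0$. The event that it has not selected $\zeta_i$ before time $t$ therefore depends only on $i$, and has probability at least $1-(t-1)/m$. On this event its input at time $t$ does not depend on $\beta$, so
$$\mathbb E_\beta|x_{t+1}|=\mathbb E_\beta|u_t^0+\beta h_i(z_t)|\ge|u_t^0|=a.$$
Summing over $t\le m$ gives expected regret at least $a(m+1)/2=Bmr_m/2$. Some pair $(i,\beta)$ attains this average.

Finally, suppose $\omega_n=\Theta(n^{-\theta})$ with $0<\theta<1$. By (14), $\sum_{m<T}r_m\ge cT^{1-\theta}$ for some $c>0$. Since $r_m\le2\omega_{\lfloor m/2\rfloor}$, the terms with $m\le c'T$ contribute at most $cT^{1-\theta}/2$ if $c'>0$ is small enough. Some $m\in(c'T,T)$ then has $r_m\ge cT^{-\theta}/2$. Thus $\max_{m<T}mr_m=\Omega(T^{1-\theta})$. ∎

### G. Proof of Corollary 2

It suffices to estimate the widths of scalar kernels. Using one copy of an approximating subspace per coordinate increases $S_q(T)^q$ by a factor of at most $d_x$.

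For a finite-rank kernel, the widths are eventually zero. For a continuous kernel, $\{k(\cdot,z):z\in\mathcal Z\}$ is compact. Hence $\omega_n\to0$ and $S_q(T)=o(T^{1/q})$.

For a kernel of the form (3), the map $k_\nu(\cdot,z)\mapsto\cos(\xi^\top z+b)$ extends to a linear isometry into $L^2(\nu)$. We may compute the widths there, because projecting an approximating subspace onto the range does not increase the errors.

*Gaussian kernel.* Let $\mathcal Z$ lie in a ball of radius $\Delta$. Expand $\cos(\xi^\top z+b)$ in $z$ about its center, keeping the terms of degree less than $m$. The remainder is at most $(\Delta\|\xi\|)^m/m!$. The Taylor coefficients span a space of dimension at most $n_m$, the number of monomials of degree less than $m$. Since $n_0=0$ and $n_{m+1}-n_m\le d^m$,
$$\sum_{n\ge0}\omega_n^q\le\sum_{m\ge0}d^m\Big(\frac{\Delta^m}{m!}\Big)^q\big(\mathbb E_\nu\|\xi\|^{2m}\big)^{q/2}.$$
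Gaussian moments satisfy $\mathbb E\|\xi\|^{2m}\le C^mm!$, so the series converges for $q=1,2$. If $\nu$ is an empirical measure of Gaussian samples, Jensen's inequality bounds the expectation of the right side by the same Gaussian series.

*Matérn kernel, upper bound.* Fix an integer $m>s$, and cover $\mathcal Z$ by $O(\Delta^{-d})$ balls of radius $\Delta\le1$. On each ball, use the Taylor polynomial for $\|\xi\|\le1/\Delta$ and zero for the other frequencies. These approximations lie in a space of dimension $O(\Delta^{-d})$. Their squared error is at most
$$\int\min\{1,(\Delta\|\xi\|)^{2m}\}\,\varphi_s(\xi)\,d\xi=O(\Delta^{2s}).$$
Thus $\omega_n=O((n+1)^{-s/d})$. The constant is uniform for $s$ in a compact subinterval of $(0,m)$.

*Matérn kernel, lower bound.* Let $\chi$ be smooth and supported in the ball of radius $1/2$ about the origin, with $\chi(0)=1$. For an integer $m\ge1$ and $l\in\{1,\dots,m\}^d$, put
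$$\zeta_l=l/m,\qquad\chi_l(z)=\chi(m(z-\zeta_l)).\tag{15}$$
By scaling, $\|\chi_l\|_{H^{s+d/2}}=O(m^s)$. The function $\chi_l$ equals one at $\zeta_l$ and zero at the other grid points. By the reproducing property, each $k(\cdot,\zeta_l)$ is at distance $\Omega(m^{-s})$ from the span of the others. Hence $r_{m^d}=\Omega(m^{-s})$. Lemma 2 and monotonicity of the widths give $\omega_n=\Omega((n+1)^{-s/d})$ on the unit cube.

Theorems 1–4 now give the table. ∎

### H. Proof of Corollary 3

*Upper bound.* Fix $s'\in[s,2s)$. A function with coefficient $\alpha$ for the density $\varphi_s$ has coefficient $\alpha\varphi_s/\varphi_{s'}$ for $\varphi_{s'}$. If $|\alpha|\le B$, its squared norm in the Matérn RKHS of smoothness $s'$ is at most
$$B^2\int\frac{\varphi_s^2}{\varphi_{s'}}\,d\xi\le CB^2\int(1+\|\xi\|^2)^{-(2s-s')-d/2}\,d\xi=O\Big(\frac{B^2}{2s-s'}\Big).$$
The admissible coefficients form a weakly compact convex set, so $\mathcal F_2(B)$ is closed and convex in this RKHS. Assumptions 2 and 3, and the number $R$, do not depend on the kernel. Theorem 1 therefore applies with smoothness $s'$.

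If $s>d/4$, choose $s'>d/2$ to obtain bounded regret. If $s<d/4$ and $T$ is large, choose $s'=2s-1/\ln T$. The norm bound is then $O(B\sqrt{\log T})$, and Appendix G gives $S_2(T)=O(T^{1/2-2s/d})$.

*Lower bound.* Let $T$ be large, $m=\lfloor(T-1)^{1/d}\rfloor$, and $n=m^d$. Let the system (10) visit the $n$ grid points in (15) in turn. Take $h=a\sum_l\beta_l\chi_l$ with independent uniform signs $\beta_l$ and an amplitude $a>0$ chosen below.

Write $h(z)=\int\tilde h(\xi)\mathrm e^{\mathrm i\xi^\top z}d\xi$, and define $\tilde\chi$ in the same way. Then
$$\tilde h(\xi)=am^{-d}\tilde\chi(\xi/m)Q(\xi/m),\qquad Q(\vartheta)=\sum_l\beta_l\mathrm e^{-\mathrm il^\top\vartheta}.$$
With probability at least $3/4$, we have $\sup|Q|\le C\sqrt{n\log n}$, where $C$ depends only on $d$. This is the Salem–Zygmund estimate. It follows from Hoeffding's inequality on a grid of mesh $n^{-2}$ in $[0,2\pi]^d$, together with $\|\nabla Q\|\le\sqrt d\,mn$. Call such signs *good*.

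Since $\tilde\chi$ decays rapidly, $|\tilde\chi(\xi/m)|\le C'm^{2s+d}\varphi_s(\xi)$. Choose $a=cBm^{-2s}(n\log n)^{-1/2}$ with $c>0$ small. For good signs, $2|\tilde h|\le B\varphi_s$. The coefficient
$$\alpha(\xi,b)=2\operatorname{Re}\big(\tilde h(\xi)\mathrm e^{-\mathrm ib}\big)/\varphi_s(\xi)$$
represents $h$, as averaging over $b$ shows. Thus $h\in\mathcal F_2(B)$ for good signs.

Run the controller for all sign patterns, defining it arbitrarily on histories that are impossible under $\mathcal D$. At each grid point, $h(\zeta_l)=a\beta_l$ is independent of the current input. The next cost is therefore at least $a$ with probability at least $1/2$. With probability at least $1/4$, this happens and the signs are good. Summing over the grid, some good sign pattern has expected regret at least
$$an/4=\Omega\big(BT^{1/2-2s/d}/\sqrt{\log T}\big).\qquad∎$$

### I. Proof of Lemma 1

Let $V=V_t(x;\hat h)$, with optimal plan $(\hat x_i,\hat u_i)$. Some stage $\ell\in\{1,\dots,N-1\}$ costs at most $V/(N-1)$. By Assumption 2,
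$$V_{t+\ell}(\hat x_\ell;\hat h)\le\overline\lambda\sigma(\hat x_\ell)\le\gamma V/(N-1).$$
Starting from $\hat x_1$, follow the plan to $\hat x_\ell$. Then apply the first $N-\ell+1\le N$ inputs of an optimal plan from that state. Costs are nonnegative, so
$$V_{t+1}(\hat x_1;\hat h)\le V-c_t(x,\hat u_0)+\gamma V/(N-1).$$
Finally, $c_t(x,\hat u_0)\ge\underline\lambda\sigma(x)\ge V/\gamma$. ∎

### J. Proof of Lemma 2

Take $m$ vectors in $\mathcal A$, each at distance at least $r>0$ from the span of the others. Their Gram matrix $G$ is invertible. The diagonal entries of $G^{-1}$ are the inverse squares of these distances, so $\operatorname{tr}G^{-1}\le m/r^2$.

Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $G$, and let $n=\lfloor m/2\rfloor$. By the Eckart–Young theorem, the squared distances of the vectors to any subspace of dimension at most $n$ sum to at least $\sum_{i>n}\lambda_i$. With Cauchy–Schwarz, this gives
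$$m\,\omega_n(\mathcal A)^2\ge\sum_{i>n}\lambda_i\ge\frac{(m-n)^2}{\operatorname{tr}G^{-1}}\ge\frac{mr^2}4.$$
Hence $r_m\le2\omega_{\lfloor m/2\rfloor}(\mathcal A)$.

Now consider $\psi_1,\dots,\psi_J$, and let $m$ be at most their rank. Let $\operatorname{vol}_m$ be the largest volume of a parallelepiped spanned by $m$ of them, with $\operatorname{vol}_0=1$. In a maximizing family, each vector is at distance at least $\operatorname{vol}_m/\operatorname{vol}_{m-1}$ from the span of the others. Thus $\operatorname{vol}_m\le r_m\operatorname{vol}_{m-1}$, and $\operatorname{vol}_m\le r_1\cdots r_m$.

Let $p_{(1)}\ge p_{(2)}\ge\cdots$ be the sorted residuals. Keep the $m$ vectors with the largest residuals, in their original order. Deleting the other vectors cannot decrease these residuals, so $p_{(m)}^m\le\operatorname{vol}_m$. Beyond the rank, $p_{(m)}=0$. Therefore, for all $m\le J$,
$$p_{(m)}^q\le(r_1^q\cdots r_m^q)^{1/m}.$$

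Carleman's inequality states that $\sum_{m\le J}(b_1\cdots b_m)^{1/m}\le\mathrm e\sum_{m\le J}b_m$ for nonnegative $b_m$. It gives $\sum_jp_j^q\le\mathrm e\sum_{m\le J}r_m^q$. For $1\le m\le J$, the index $\lfloor m/2\rfloor$ is less than $J$ and takes each value at most twice. This proves the last inequality of the lemma. ∎
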